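\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\qdet}{qdet}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Eigenvalue Correlations for the Real Ginibre Ensemble\\
from a Signed Count of Invariant Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Sommers--Wieczorek formula,
which expresses all $n$-point eigenvalue densities of an $N\times N$ matrix
with independent standard real Gaussian entries as Pfaffians with an explicit
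kernel. The proof covers even and odd $N$ and includes the singular
contributions of real eigenvalues and of conjugate pairs. It does not pass
through the joint density of the $N$ eigenvalues. Instead we count the
invariant planes of the matrix with signs. For distinct eigenvalues the total
is always $\lfloor N/2\rfloor$. This removes the modulus from a Jacobian, and
the generating functional factorizes into averages over $2\times2$ and
$1\times1$ matrices. An integration by parts then gives the kernel, and Wick's
theorem gives the Pfaffians.
\end{abstract}

\section{Introduction}

In 2008 Sommers and Wieczorek \cite{SW} obtained all $n$-point densities
$R_n(z_1,\dots,z_n)$ of the real Ginibre ensemble \cite{Ginibre} as Pfaffians,
with one explicit kernel for even and odd dimension $N$. We give a simpler
proof of their result, which is stated in full in section \ref{sec:result}.
The ensemble is difficult because the number of real eigenvalues is random.
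The joint density, found by Lehmann and Sommers \cite{LS} and again by Edelman
\cite{Edelman}, has one sector for each value of this number, and a
correlation function collects contributions from all sectors.

The 1-point densities are due to Edelman, Kostlan and Shub \cite{EKS} on the
real axis and to Edelman \cite{Edelman} off it. Pfaffians appeared in the work
of Akemann and Kanzieper \cite{AK}, and Sinclair \cite{Sinclair07} summed the
sectors into a Pfaffian generating functional. The correlations for even $N$
were then found by Forrester and Nagao \cite{FN07,FN08}, Sommers
\cite{Sommers}, and Borodin and Sinclair \cite{BS}. After \cite{SW}, odd $N$
was treated again by Forrester and Mays \cite{FM} and by Sinclair
\cite{Sinclair09}, and the calculation of the kernel was shortened by means of
characteristic polynomials \cite{APS,Forrester}; see the reviews \cite{KS,BF}.
All derivations of the full finite-$N$ result that we know begin in the same
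way. One finds the joint density from the complete real Schur decomposition,
integrates over the ordered real eigenvalues by de Bruijn's formula
\cite{deBruijn} or by alternating variables, and sums over the sectors.

Here these three steps are replaced by one identity, eq.~(\ref{split}), which
splits off an \emph{unrestricted} $2\times2$ Ginibre matrix. The weight in this
identity is a resultant without modulus, and it cancels against a Vandermonde
denominator. The generating functional follows for both parities, with no
group volume or normalization constant to compute. An integration by parts
then inverts the moment matrix, again for both parities. We need neither
skew-orthogonal polynomials nor the 1-point densities, which are inputs in
\cite{SW}. Beyond calculus and linear algebra we use only the area formula and
the fermionic Wick theorem; both are stated where they are needed.

Several ingredients are borrowed. The Jacobian for one $2\times2$ block is that
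of Edelman's incomplete Schur decomposition \cite{Edelman}, and such blocks are
used with ordered eigenvalues in \cite{SW,KS}. The signed count itself is the
classical Poincar\'e--Hopf count for the Grassmann manifold of planes, and the
same cancellation of signs underlies de Bruijn's formula. Tribe and Zaboronski
\cite{TZ} used signs attached to real eigenvalues to remove the modulus from a
related Jacobian. From \cite{Sommers,SW} we take the Grassmann form of the
Vandermonde determinant, the additional generator for odd $N$ and the use of
Wick's theorem; the expansion in section \ref{sec:expand} is also close to
that of Tracy and Widom \cite{TW}. The recursion (\ref{rec}) is due to
Forrester and Nagao \cite[eq.~(4.38)]{FN08}, and we only shorten its proof.
What we have not found elsewhere is the identity (\ref{split}) and its use to
bypass the joint density.

\section{Reduction to dimension two}

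Let $J_N$ be a real $N\times N$ matrix with probability density
\begin{equation}\label{gauss}
 \gamma(J)=(2\pi)^{-N^2/2}\exp\bigl(-\tfrac12\Tr JJ^T\bigr),
\end{equation}
and let $\E$ denote the average. The eigenvalues $\lambda_1,\dots,\lambda_N$
are almost surely distinct, since the discriminant is a nonzero polynomial in
the entries. We assume $N\ge2$ until section \ref{sec:result}. We write
$z=x+iy$, $d^2z=dx\,dy$, $c=2\sqrt{2\pi}$ and
\begin{equation}\label{weights}
 w(z)=\e^{-z^2/2},\qquad s(y)=\sgn(y)\erfc(\sqrt2\,|y|),\qquad
 \rho(z)=2i\,s(y)\,w(z)w(\bar z),
\end{equation}
where $\erfc(x)=\frac2{\sqrt\pi}\int_x^\infty \e^{-t^2}dt$. The skew-symmetric
measure of \cite{Sommers,SW} is
\begin{equation}\label{F}
 \F(z_1,z_2)=\rho(z_1)\,\delta^2(z_1-\bar z_2)
 +w(x_1)w(x_2)\sgn(x_2-x_1)\,\delta(y_1)\delta(y_2).
\end{equation}
All its moments exist, because $|s(y)|\le \e^{-2y^2}$ and hence
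$|\rho(z)|\le2\e^{-|z|^2}$.

\subsection{Dimension $N=2$}

Write
\[
 J_2=\begin{pmatrix}t+a&b+v\\ b-v&t-a\end{pmatrix}.
\]
Then $t,a,b,v$ are independent centred Gaussians of variance $1/2$, and the
eigenvalues are $t\pm\sqrt\sigma$ with $\sigma=a^2+b^2-v^2$. Since $a^2+b^2$
is exponentially distributed with mean 1, the pair $(t,\sigma)$ has the density
\[
 \frac1\pi\,\e^{-t^2-\sigma}\int_{v^2>-\sigma}\e^{-2v^2}dv
 =\frac2c\,w(\lambda_1)w(\lambda_2)
 \erfc\bigl(\sqrt2\,|\mathrm{Im}\,\lambda_1|\bigr).
\]
For real eigenvalues $\lambda_1<\lambda_2$ we have
$dt\,d\sigma=\frac12(\lambda_2-\lambda_1)\,d\lambda_1d\lambda_2$. For
$\lambda_1=\bar\lambda_2=z$ with $y>0$ we have
$dt\,d\sigma=2y\,d^2z=i(\lambda_2-\lambda_1)\,d^2z$. Therefore every
antisymmetric Borel function $h$ of polynomial growth satisfies
\begin{align}
 \E\,\frac{h(\lambda_1,\lambda_2)}{\lambda_2-\lambda_1}
 &=\frac1c\int_{x_1<x_2}w(x_1)w(x_2)h(x_1,x_2)\,dx_1dx_2
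   +\frac1c\int_{y>0}\rho(z)h(z,\bar z)\,d^2z\nonumber\\
 &=\frac1{2c}\int\F(z_1,z_2)\,h(z_1,z_2)\,d^2z_1d^2z_2.\label{two}
\end{align}

\subsection{Invariant planes}

Let $J$ be a real $N\times N$ matrix with distinct eigenvalues, $r$ of them
real. Its invariant two-dimensional subspaces $V\subset\R^N$ correspond one to
one to the pairs $\{\beta_1,\beta_2\}$ of eigenvalues which are both real or
complex conjugate. Let $\varepsilon(V)$ be the sign of
\begin{equation}\label{res}
 \prod_\mu(\mu-\beta_1)(\mu-\beta_2),
\end{equation}
where $\mu$ runs over the other $N-2$ eigenvalues.

The non-real $\mu$ come in conjugate pairs, which contribute positive factors.
A real $\mu$ contributes a negative factor exactly when $\beta_1,\beta_2$ are
real and $\mu$ lies between them. So each of the $(N-r)/2$ conjugate pairs has
$\varepsilon=1$, while the $j$th and $k$th smallest real eigenvalues, $j<k$,
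have $\varepsilon=(-1)^{k-j-1}$. The sum of the latter over $j<k$ is 1 for
even $k$ and 0 for odd $k$. Hence
\begin{equation}\label{count}
 \sum_V\varepsilon(V)=\frac{N-r}2+\Bigl\lfloor\frac r2\Bigr\rfloor
 =\Bigl\lfloor\frac N2\Bigr\rfloor .
\end{equation}
The number $r$ has dropped out and will not appear again.

\subsection{General dimension}

Let $N\ge3$, and let $\Phi(J)$ be a symmetric Borel function of the eigenvalues
of $J$, of polynomial growth. We average (\ref{count}) against $\Phi$ with the
area formula \cite[section 3.3]{EG}. It says that for a smooth map
$\Psi:\R^d\to\R^d$ and a Borel function $g$
\begin{equation}\label{area}
 \int g(p)\,|\det D\Psi(p)|\,dp=\int\sum_{p:\,\Psi(p)=J}g(p)\;dJ,
\end{equation}
provided that one side, and then the other, is finite for $|g|$.

With diagonal blocks of sizes $2$ and $N-2$ take
\[
 \Psi(T,X)=L_TXL_T^{-1},\qquad
 L_T=\begin{pmatrix}1&0\\T&1\end{pmatrix},\qquad
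 X=\begin{pmatrix}B&C\\0&Y\end{pmatrix}.
\]
The preimages of $J$ correspond to those invariant planes of $J$ which are
graphs $\{(v,Tv):v\in\R^2\}$. For almost every $J$ all invariant planes are
graphs. Indeed there are finitely many of them, almost every rotation turns a
given plane into a graph, and $\gamma$ is invariant under orthogonal
conjugation.

The differential of $\Psi$ is given by
\[
 L_T^{-1}\,dJ\,L_T=dX+\Bigl[\begin{pmatrix}0&0\\dT&0\end{pmatrix},X\Bigr].
\]
Conjugation has determinant 1, and $dX$ fills all blocks except the lower left
one, which equals $dT\,B-Y\,dT$. This linear function of $dT$ has the
eigenvalues $\beta-\mu$, where $\beta$ and $\mu$ are eigenvalues of $B$ and
$Y$. Thus $|\det D\Psi|=|\Res(B,Y)|$, where the resultant $\Res(B,Y)$ is the
product (\ref{res}).

Now choose $g=\Phi(X)\,\gamma(L_TXL_T^{-1})\sgn\Res(B,Y)$. This is allowed,
since almost every $J$ has at most $\binom N2$ preimages. By (\ref{count}) and
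(\ref{area}),
\begin{equation}\label{unfold}
 \Bigl\lfloor\frac N2\Bigr\rfloor\,\E\,\Phi(J_N)
 =\int dT\int dX\;\Phi(X)\Res(B,Y)\,\gamma(L_TXL_T^{-1}).
\end{equation}
For fixed $T$ write $L_T=OU$ with $O$ orthogonal and $U$ upper triangular. The
factor $O$ drops out of $\gamma$. The linear substitution $X\mapsto UXU^{-1}$
preserves the block form and the eigenvalues of $B$ and of $Y$, and its
Jacobian depends only on $T$. After this substitution the weight is
$\gamma(X)$, and $C$ can be integrated out. So the inner integral equals
$a(T)\,\E[\Phi(B\oplus Y)\Res(B,Y)]$, where $a(T)>0$ does not depend on $\Phi$,
and $B$, $Y$ are now independent Ginibre matrices of sizes $2$ and $N-2$.
The case $\Phi=1$ of (\ref{unfold}) shows that $\int a(T)\,dT$ is finite. We
have proved
\begin{equation}\label{split}
 \boxed{\;\E\,\Phi(J_N)=\kappa_N\,\E\bigl[\Phi(B\oplus Y)\,\Res(B,Y)\bigr]\;}
\end{equation}
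with a constant $\kappa_N>0$ independent of $\Phi$. Its value is not needed.

\section{Generating functional}

\subsection{Definition}

The $n$-point density $R_n$ is the symmetric measure on $\C^n$ obtained by
averaging $\sum\delta^2(z_1-\lambda_{j_1})\cdots\delta^2(z_n-\lambda_{j_n})$,
the sum being over distinct indices $j_1,\dots,j_n$. For a bounded Borel
function $f$ put $Z[f]=\E\prod_{j=1}^Nf(\lambda_j)$. Then
\begin{equation}\label{Zdef}
 Z[1+u]=1+\sum_{n\ge1}\frac1{n!}\int R_n(z_1,\dots,z_n)
 \prod_{k=1}^n u(z_k)\,d^2z_k .
\end{equation}
By polarization, the term of degree $n$ in $u$ determines the symmetric
measure $R_n$.

\subsection{Factorization}

Take anticommuting generators $\theta_0,\dots,\theta_{N-1}$ and put
$\psi(z)=\sum_{j=0}^{N-1}z^j\theta_j$. For a matrix $J$ of any size $k\le N$,
with eigenvalues $\lambda_1,\dots,\lambda_k$, define
\[
 \Phi(J)=f(\lambda_1)\cdots f(\lambda_k)\;
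 \frac{\psi(\lambda_1)\cdots\psi(\lambda_k)}{\prod_{i<j}(\lambda_j-\lambda_i)} .
\]
The numerator is an alternating polynomial, so the coefficients of the
fraction are symmetric polynomials in the eigenvalues. Hence (\ref{split})
applies to each coefficient of $\Phi$. The factors of the denominator which
connect two diagonal blocks form exactly the resultant, so that
\[
 \Phi(B\oplus Y)\,\Res(B,Y)=\Phi(B)\,\Phi(Y).
\]
Thus $\E\Phi(J_k)=\kappa_k\,\E\Phi(J_2)\,\E\Phi(J_{k-2})$ for $3\le k\le N$.
For $k=N$ the fraction is $\theta_0\cdots\theta_{N-1}$, by Vandermonde's
formula. Iteration gives, with $m=\lfloor N/2\rfloor$,
\begin{equation}\label{factor}
 Z[f]\;\theta_0\cdots\theta_{N-1}
 =\mathrm{const}\cdot\bigl(\E\Phi(J_2)\bigr)^m\bigl(\E\Phi(J_1)\bigr)^{N-2m},
\end{equation}
where the constant does not depend on $f$.

\subsection{$Z[f]$ as a Gaussian integral}

For odd $N$ add one more generator $\theta_N$; for even $N$ read $\theta_N$
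as 0. In both cases the number of generators is even. Let $\int d\theta$
extract the coefficient of their product, taken in increasing order, and put
\begin{equation}\label{S}
 S[f]=\frac12\int f(z_1)f(z_2)\F(z_1,z_2)\,\psi(z_1)\psi(z_2)\,d^2z_1d^2z_2
 +\int_\R f(x)w(x)\psi(x)\,dx\;\theta_N .
\end{equation}
The first term is $c\,\E\Phi(J_2)$ by (\ref{two}). The second is
$\sqrt{2\pi}\,\E\Phi(J_1)\,\theta_N$ and has square zero. So the part of
$\e^{S[f]}$ of top degree is a fixed nonzero multiple of the right side of
(\ref{factor}), followed by $\theta_N$ if $N$ is odd. Since $Z[1]=1$, we obtain
\begin{equation}\label{Z}
 Z[f]=\int d\theta\;\e^{S[f]}\Big/\int d\theta\;\e^{S[1]},
\end{equation}
and the denominator is not zero.

We have $S[1]=\frac12\sum A_{jk}\theta_j\theta_k$ with the skew-symmetric matrix
\begin{equation}\label{A}
 A_{jk}=\int\F(z_1,z_2)\,z_1^jz_2^k\,d^2z_1d^2z_2,\qquad
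 A_{jN}=-A_{Nj}=\int_\R x^jw(x)\,dx\qquad(j,k<N),
\end{equation}
where row and column $N$ exist only for odd $N$. The denominator in (\ref{Z})
is $\Pf A$, so $A$ is invertible. Write
$\av{\,\cdot\,}=\int d\theta\,(\,\cdot\,)\,\e^{S[1]}/\Pf A$. The fermionic Wick
theorem states that, for linear combinations $\xi_a$ of the generators,
\begin{equation}\label{wick}
 \av{\theta_k\theta_j}=(A^{-1})_{jk},\qquad
 \av{\xi_1\cdots\xi_{2n}}=\Pf\bigl[\av{\xi_a\xi_b}\bigr]_{a,b=1}^{2n}.
\end{equation}
(A linear change of generators brings $S[1]$ to the form
$\theta_0\theta_1+\theta_2\theta_3+\cdots$, where both formulae are immediate
for products of generators.)

\section{The kernel}

\subsection{Integration by parts}

Put $P_k(z)=z^kw(z)$ and $q_k(z)=z^{k+1}-kz^{k-1}$. Then $wq_k=-P_k'$, and so
\begin{equation}\label{q}
 \int_\R w(t)q_k(t)\,dt=0,\qquad
 \int_\R\sgn(t-x)\,w(t)q_k(t)\,dt=2P_k(x).
\end{equation}
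The function $H(z)=P_j(z)P_k(\bar z)$ satisfies
$(\partial_x+i\partial_y)H=2P_j(z)P_k'(\bar z)$. Hence the two parts of
(\ref{F}) give
\[
 \int\F(z_1,z_2)\,z_1^jq_k(z_2)\,d^2z_1d^2z_2
 =-i\int s(y)\,(\partial_x+i\partial_y)H\,d^2z+2\int_\R H(x)\,dx .
\]
The derivative $\partial_x$ integrates to zero, and by partial integration in
$y$ the first term becomes $-\int s'(y)H\,d^2z$. Nothing comes from infinity,
since $|sH|\le|z|^{j+k}\e^{-|z|^2}$. Now
$s'(y)=2\delta(y)-\frac c\pi\e^{-2y^2}$. The $\delta$-function cancels the
integral over the real axis, and there remains
\begin{equation}\label{rec}
 \int\F(z_1,z_2)\,z_1^jq_k(z_2)\,d^2z_1d^2z_2
 =\frac c\pi\int z^j\bar z^k\e^{-|z|^2}d^2z=c\,k!\,\delta_{jk}.
\end{equation}

\subsection{Inverse of $A$}

Let $0\le k\le N-2$. Eq.~(\ref{rec}) says that $A$ maps the coefficient vector
of $q_k$ to $c\,k!$ times the $k$th unit vector. For odd $N$ this holds also in
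the additional row, by the first equation of (\ref{q}). Thus column $k$ of
$A^{-1}$ is the coefficient vector of $q_k/(c\,k!)$. In particular
\begin{equation}\label{prop}
 \av{\theta_k\theta_j}=\frac{\delta_{j,k+1}}{c\,k!}\qquad(k\le N-2,\ j>k).
\end{equation}
By skew-symmetry this gives all pair averages, except
$\av{\theta_{N-1}\theta_N}$ for odd $N$. That one is the only remaining entry
in the last row of $A^{-1}$, so $(A^{-1}A)_{NN}=1$ yields
\begin{equation}\label{last}
 \av{\theta_{N-1}\theta_N}=\frac1{A_{N-1,N}}=\frac{2}{c\,(N-2)!!}
 \qquad(N\text{ odd}).
\end{equation}
From (\ref{prop}) we obtain for both parities
\begin{equation}\label{K}
 \av{\psi(z_1)\psi(z_2)}=-K(z_1,z_2),\qquad
 K(z_1,z_2)=\frac{z_1-z_2}{c}\sum_{k=0}^{N-2}\frac{(z_1z_2)^k}{k!}.
\end{equation}

\section{Correlation functions}

\subsection{Expansion of $Z[1+u]$}\label{sec:expand}

Define two further linear combinations of the generators,
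\begin{equation}\label{chi}
 \eta(x)=\int_\R\sgn(t-x)\,w(t)\psi(t)\,dt+\theta_N,\qquad
 \chi(z)=\rho(z)\psi(\bar z)+\delta(y)\,w(x)\eta(x).
\end{equation}
We abbreviate $\psi_k=\psi(z_k)$, $\chi_k=\chi(z_k)$ and
$\F_{kl}=\F(z_k,z_l)$. By (\ref{F}) and (\ref{S}),
\[
 S[1+u]=S[1]+\int u(z_1)\,\psi_1\chi_1\,d^2z_1
 +\frac12\int u(z_1)u(z_2)\,\F_{12}\,\psi_1\psi_2\,d^2z_1d^2z_2 .
\]
The three terms commute. Insert them in (\ref{Z}) and expand in $u$. In degree
$n$, the term with $p$ factors $\F$ has the coefficient
$1/(2^pp!\,(n-2p)!)$. This is $1/n!$ times the number of ways to choose $p$
disjoint pairs from $\{1,\dots,n\}$. Comparison with (\ref{Zdef}) gives
\begin{equation}\label{match}
 R_n=\sum_{M}\Bigl\langle\prod_{\{k,l\}\in M}\F_{kl}\,\psi_k\psi_l
 \prod_{k\text{ unpaired}}\psi_k\chi_k\Bigr\rangle ,
\end{equation}
where $M$ runs over all sets of disjoint pairs, including the empty set. In
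each term a variable $z_k$ occurs in exactly one measure, namely $\chi_k$ or
one factor $\F$, and elsewhere only polynomially. So every term is a
well-defined finite measure on $\C^n$.

The sum (\ref{match}) is a single Pfaffian of $2\times2$ blocks:
\begin{equation}\label{pf}
 R_n=\Pf\begin{bmatrix}
 \av{\psi_k\psi_l}&\av{\psi_k\chi_l}\\
 \av{\chi_k\psi_l}&\av{\chi_k\chi_l}-\F_{kl}\end{bmatrix}_{k,l=1}^n ,
\end{equation}
where the main diagonal of the $2n\times2n$ matrix is zero. To see this, write
the Pfaffian as a signed sum over the pairings of
$\psi_1,\chi_1,\dots,\psi_n,\chi_n$ and multiply out. Collect the terms in which
$-\F_{kl}$ is chosen exactly for $\{k,l\}\in M$. The blocks $\psi_k\chi_k$ can
be moved without a sign, and
$\psi_k\chi_k\psi_l\chi_l=-\psi_k\psi_l\chi_k\chi_l$. So replacing
$\chi_k\chi_l$ by $-\F_{kl}$ leaves $+\F_{kl}\psi_k\psi_l$. By (\ref{wick}) the
pairings of the remaining symbols add up to the term $M$ of (\ref{match}).

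\subsection{Pair averages}

It remains to compute $\av{\psi\eta}$ and $\av{\eta\eta}$. Ordering (\ref{K})
by powers of the first argument, we have
\[
 c\,\av{\psi(z)\psi(t)}=\sum_{k=0}^{N-2}\frac{z^kq_k(t)}{k!}
 -\frac{z^{N-1}t^{N-2}}{(N-2)!}.
\]
Integrate this against $\sgn(t-x)w(t)$. For the sum use (\ref{q}), and for the
last term use
\[
 \int_\R\sgn(t-x)\,t^{N-2}w(t)\,dt=-2\int_0^xt^{N-2}w(t)\,dt
 +\begin{cases}0,&N\text{ even},\\2\,(N-3)!!,&N\text{ odd}.\end{cases}
\]
For odd $N$ the constant contributes $-2z^{N-1}/(N-2)!!$ to
$c\av{\psi(z)\eta(x)}$. By (\ref{prop}) and (\ref{last}) this is cancelled by
$c\av{\psi(z)\theta_N}$. Hence for both parities
\begin{equation}\label{psieta}
 \av{\psi(z)\eta(x)}=\frac2c\Bigl[w(x)\sum_{k=0}^{N-2}\frac{(zx)^k}{k!}
 +\frac{z^{N-1}}{(N-2)!}\int_0^xt^{N-2}w(t)\,dt\Bigr].
\end{equation}
Finally $\eta'(x)=-2w(x)\psi(x)$ and $\eta(x_2)^2=0$, so that
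\begin{equation}\label{etaeta}
 \av{\eta(x_1)\eta(x_2)}=-2\int_{x_2}^{x_1}w(t)\,\av{\psi(t)\eta(x_2)}\,dt .
\end{equation}

\subsection{Explicit expressions}\label{sec:result}

To match the notation of \cite{SW}, put $G(z_1,z_2)=-\av{\psi_1\chi_2}$,
$W(z_1,z_2)=\av{\chi_1\chi_2}-\F_{12}$ and
$G^R(z,x)=-w(x)\av{\psi(z)\eta(x)}$. Insert (\ref{chi}) in (\ref{pf}) and use
(\ref{K}), (\ref{psieta}) and (\ref{etaeta}). This completes the proof of the
following statement.

\medskip\noindent
\textbf{Theorem} (Sommers and Wieczorek \cite{SW}).
\emph{For every $N\ge2$, even or odd, and every $n\ge1$, the $n$-point density
of the ensemble (\ref{gauss}) is, as a measure on $\C^n$,}
\begin{equation}\label{main}
 R_n(z_1,\dots,z_n)=\Pf\begin{bmatrix}
 -K(z_k,z_l)&-G(z_k,z_l)\\ G(z_l,z_k)&W(z_k,z_l)\end{bmatrix}_{k,l=1}^n ,
\end{equation}
\emph{with zeros on the main diagonal. With $w$ and $\rho$ from
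(\ref{weights}), the entries are}
\begin{align*}
 K(z_1,z_2)&=\frac{z_1-z_2}{2\sqrt{2\pi}}\sum_{k=0}^{N-2}\frac{(z_1z_2)^k}{k!},\\
 G(z_1,z_2)&=K(z_1,\bar z_2)\rho(z_2)+\delta(y_2)\,G^R(z_1,x_2),\\
 G^R(z,x)&=-\frac{\e^{-x^2}}{\sqrt{2\pi}}\sum_{k=0}^{N-2}\frac{(zx)^k}{k!}
  -\frac{\e^{-x^2/2}\,z^{N-1}}{\sqrt{2\pi}\,(N-2)!}
  \int_0^xt^{N-2}\e^{-t^2/2}dt,\\
 W(z_1,z_2)&=-\rho(z_1)\bigl[\delta^2(z_1-\bar z_2)
  +K(\bar z_1,\bar z_2)\rho(z_2)\bigr]\\
 &\quad+\delta(y_1)\,\rho(z_2)\,G^R(\bar z_2,x_1)
  -\delta(y_2)\,\rho(z_1)\,G^R(\bar z_1,x_2)\\
 &\quad+\delta(y_1)\delta(y_2)\,w(x_1)\Bigl[2\int_{x_2}^{x_1}w(t)\,G^R(t,x_2)\,dt
  -w(x_2)\sgn(x_2-x_1)\Bigr].
\end{align*}

The formula also holds for $N=1$ if we read $K=0$ and
$G^R(z,x)=-w(x)/\sqrt{2\pi}$. Then $R_1$ is the Gaussian density on the real
axis, and for $n\ge2$ the Pfaffian vanishes because its first and third rows
agree.

In \cite{SW} the result is written as
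$(-1)^n\qdet\bigl(\begin{smallmatrix}G&K\\W&G^T\end{smallmatrix}\bigr)$.
Multiplying this matrix on the left by
$\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$ and reordering rows
and columns gives the matrix in (\ref{main}). In both conventions the term
$R_1(z_1)\cdots R_1(z_n)$ has a plus sign, so the two expressions are equal.
The form of the entries which is continued analytically in $N$ in \cite{SW}
results from
\[
 \sum_{k=0}^{N-2}\frac{v^k}{k!}
 =\frac{\e^v}{\Gamma(N-1)}\int_v^\infty \e^{-t}\,t^{N-2}\,dt .
\]
For $n=1$, eq.~(\ref{main}) reads
\[
 R_1(z)=\frac{2|y|}{\sqrt{2\pi}}\erfc(\sqrt2\,|y|)\,\e^{y^2-x^2}
 \sum_{k=0}^{N-2}\frac{|z|^{2k}}{k!}-\delta(y)\,G^R(x,x).
\]
The two terms are the densities of Edelman \cite{Edelman} and of Edelman,
Kostlan and Shub \cite{EKS}, which are thus consequences of the proof.

\section{Conclusions}

We have derived all $n$-point densities of the real Ginibre ensemble at finite
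$N$ directly from the Gaussian matrix measure. The number of invariant planes
of a real matrix with distinct eigenvalues depends on how many eigenvalues are
real, but their signed number does not. For this reason one can split off a
$2\times2$ block without ordering the eigenvalues or distinguishing sectors,
and an eigenvalue density has to be calculated only in dimension two. The
Pfaffian structure reflects the fact that the generating functional is a power
of one $2\times2$ average, with one more factor for odd $N$. The inverse moment
matrix is tridiagonal because differentiation turns the skew form $\F$ into
the Gaussian scalar product in the complex plane, eq.~(\ref{rec}). We have not
considered the limit of large $N$, for which we refer to \cite{BS,BF}.

\end{document}
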